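# A Sharp Limit on the Number of Populations in Online Extreme Population Selection under a Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The online algorithm of Shivam, Chattopadhyay and Hazra (2026) selects the extreme one of $K$ populations with asymptotic confidence $1-\delta$, for fixed $K$, as the indifference margin $\Delta$ tends to zero. We determine how fast $K$ may grow. We assume boundedly many strata, a bounded moment of order $2+p$ with $0<p<1$, and a tuning exponent $1\le l<1/p$. For means with variance at least one and moment bound $B>1$, the worst-case probability of correct selection tends to $\Phi(z_\delta-\gamma^*\kappa)$. Here $\kappa=\lim\Delta^p\sqrt{2\log K}$ and $\gamma^*>0$ is explicit. The guarantee therefore survives exactly when $\log K=o(\Delta^{-2p})$. No procedure that samples the extreme population no more heavily can improve this limit, and we find the inflation of that sample size which restores the guarantee. For the smallest Gini index, the same threshold holds if the variance is bounded below and the plug-in estimator is used. Examples show failure at polynomially many populations for the known-variance rule, for the algorithm's weighted Gini estimator, and for selection of the largest Gini index with the plug-in estimator.

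## 1 Introduction

Selection problems often involve many populations. A statistical office may look for the district with the most equal incomes among thousands of districts, and a genomic study may look for the subgroup with the lowest mutation burden. Such data have heavy tails. One unusual sample from any inferior population can then decide the comparison, so a normal approximation for each population separately is not enough.

Shivam, Chattopadhyay and Hazra (2026), henceforth SCH, study the indifference-zone problem of Bechhofer (1954) under a stratified multistage design. Their online algorithm samples each population until the estimated variance of its estimator reaches a common target. The stopping rule is of the type used by Chow and Robbins (1965) and Robbins, Sobel and Starr (1968), and the estimator is weighted in the manner of Dudewicz and Dalal (1975). SCH prove asymptotic validity for fixed $K$ without a parametric model. We ask how far this guarantee extends under a moment condition of the kind they assume.

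Dong and Zhu (2017) give the closest result for sequential rules. They treat two populations with vanishing error probability and obtain validity on the logarithmic scale, assuming an exponential moment of the *squared* observations. For fixed sample sizes, the benefit of self-normalization is known from Shao (1997) and Jing, Shao and Wang (2003). Fan, Hall and Yao (2007) used it to find how many $t$-tests admit normal calibration, and our question is modelled on theirs. Ramdas and Martinez-Taboada (2026) construct confidence sets for a mean from a self-normalized supermartingale with a moment correction. Agrawal, Juneja and Glynn (2020) study heavy-tailed selection with fixed $K$ as $\delta\to0$. Li, Fan and Hong (2025) obtain a non-vanishing probability of correct selection with a linear budget under bounded variances. To our knowledge, neither the limiting probability below nor a matching bound for arbitrary procedures was known.

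### 1.1 Main contributions of this article

Under the moment and design conditions of Section 2, and for $1\le l<1/p$, we prove the following.

1. For means, we bound the success probability of every procedure in terms of the sample it takes from the extreme population. The bound has the exact second-order constant (Theorem 1).
2. The online algorithm attains this bound at its own sample size, and is valid exactly when $\log K=o(\Delta^{-2p})$ (Theorem 2).
3. The same threshold governs selection of the smallest Gini index with the plug-in estimator (Theorem 3).
4. Several closely related procedures fail for polynomially many populations (Theorem 4). One of them is the known-variance rule that the algorithm imitates.

Estimating the variance sequentially can thus be exponentially more robust than knowing it. An outlier raises the variance estimate and prolongs sampling until its own effect is diluted. In terms of the sample size $n$ per population, the threshold is $\log K\asymp n^{p/(1+p)}$. This lies beyond the range $\log K=o(n^{p/(2+p)})$ in which Jing, Shao and Wang (2003) obtain normal tails with vanishing relative error.

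The supermartingale in Lemma 3 comes from the theory of self-normalized sums cited above. The change of measure in Lemma 7 follows second-order converses in information theory (Polyanskiy, Poor and Verdú, 2010). What we add is the analysis at the stopping time and a pair of laws for which the two bounds meet.

Section 2 gives the model and Section 3 the procedures. Section 4 contains the theorems and their proofs, and Section 5 concludes. Supporting lemmas are proved in the Appendix.

## 2 Problem Formulation, Multistage Sampling Design and Estimators

### 2.1 Problem statement

There are $K$ independent populations, whose values of a measure $g$ are ordered as $g_{[1]}\le\dots\le g_{[K]}$. The preference zone is $g_{[2]}-g_{[1]}\ge\Delta$, where $\Delta$ is the $\delta^*$ of SCH. Correct selection (CS) means choosing the population with value $g_{[1]}$. For a class $\mathcal C$ of populations, $\mathrm{PCS}(\mathcal C)$ is the infimum of $P(\mathrm{CS})$ over all $K$-tuples from $\mathcal C$ in the preference zone.

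Fix $\delta\in(0,1/2)$ and $p\in(0,1)$. Put $z_\delta=\Phi^{-1}(1-\delta)$ and $u=\sqrt{2\log K}$, and let $h$ solve
$$\int\{1-\Phi(y-h)\}^{K-1}\,d\Phi(y)=1-\delta .$$
All limits are taken along a sequence with $\Delta\to0$ and $K\to\infty$ for which
$$\kappa=\lim u\Delta^p\in[0,\infty]$$
exists. We set $\Phi(-\infty)=0$. The maximum of $K-1$ independent standard normal variables is $u+o_P(1)$, so
$$h=u+z_\delta+o(1).\tag{2.1}$$

### 2.2 Multistage sampling design

Consider one population. Stratum $s$ contains a share $W_s$ of the ultimate units and receives a share $a_s>0$ of the sampled primary sampling units (PSUs). We assume that every $a_s$ is a multiple of $1/m$, for a fixed integer $m$ common to all populations. PSUs are drawn in rounds of $m$, with exactly $ma_s$ from stratum $s$. The algorithm's sample sizes belong to $\mathcal N=\{2m,3m,\dots\}$.

PSU records are independent, and identically distributed within strata. Dependence within a PSU is unrestricted. Sampling is with replacement, and we do not cap the sample size by the number of PSUs in the population.

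The subsample in PSU $j$ yields a weighted empirical distribution $\nu_j$, whose expectation is the distribution in its stratum. With $w_j=W_s/a_s\le m$ for a PSU from stratum $s$,
$$\widehat F_n=\frac1n\sum_{j\le n}w_j\nu_j$$
is a probability distribution. Its expectation is the population distribution $F$.

For numbers $z_1,\dots,z_n$, let $\bar z_s$ be their mean in stratum $s$ and define the seminorm
$$|z|_n^2=\sum_s\frac{a_s}{na_s-1}\sum_{j\le n,\ j\in s}(z_j-\bar z_s)^2 .$$
Then
$$\frac1n\sum_{j\le n} z_j^2-\sum_sa_s\bar z_s^2\ \le\ |z|_n^2\ \le\ \frac1{n-m}\sum_{j\le n} z_j^2.\tag{2.2}$$

### 2.3 The two measures and their estimators

For each measure we define linearized PSU values $U_j$ and estimates $\widehat U_j$ computed from the first $n$ PSUs. We write
$$\widehat g_n=g(\widehat F_n),\qquad X_j=U_j-EU_j,\qquad \xi^2=\bar EX^2,\qquad V_n=|\widehat U|_n,$$
where $\bar Ef(X)=m^{-1}\sum_{j\le m}Ef(X_j)$.

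#### 2.3.1 Means

Here $g=\int y\,dF$ and $U_j=\widehat U_j=w_j\int y\,d\nu_j$. This covers the mean log mutation burden used by SCH. For fixed $B>1$, let $\mathcal M$ be the class of populations with
$$\xi\ge1,\qquad \bar E|X|^{2+p}\le B .$$
The first condition is a variance floor, normalized to one. The second is the counterpart of assumption AN14 of SCH on the moments of PSU totals.

#### 2.3.2 The Gini index

Let incomes be nonnegative with mean $\mu>0$. Put $R=1-F$ and $R_j(y)=w_j\nu_j((y,\infty))$. With integrals taken over $y\ge0$,
$$g=1-\frac1\mu\int R^2,\qquad U_j=\frac1\mu\int(1-g-2R)R_j .$$
To obtain $\widehat U_j$, replace $\mu,g,R$ by their values $\widehat\mu_n,\widehat g_n,\widehat R_n$ under $\widehat F_n$. If $\widehat\mu_n=0$, set $\widehat g_n=1$ and $V_n=0$.

These are the plug-in estimator and its linearization variance (Binder and Kovacevic, 1995). The closed formulas in SCH differ in their treatment of ties and diagonal terms. Our Gini results concern the versions defined here.

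For fixed $B\ge8$ and $0<\sigma<1/2$, let $\mathcal G$ be the class with
$$\xi\ge\sigma,\qquad \int y^{2+p}\,dF\le B\mu^{2+p}.$$

## 3 Algorithms for selecting the extreme population

### 3.1 Online algorithm

Fix $l\ge1$; the choice of Chow and Robbins is $l=1$. Let $t=(\Delta/h)^2$, and let the pilot size $n_0$ be $t^{-1/(1+l)}$ rounded up to $\mathcal N$. Each population is sampled until
$$N=\min\{n\in\mathcal N:\ n\ge n_0,\ nt\ge V_n^2+n^{-l}\}.\tag{3.1}$$
The population with the smallest estimate is selected.

We consider the *plug-in estimator* $\widehat g_N$ and the *weighted estimator* of SCH, which can be written as
$$\widetilde g=c_N\widehat g_{n_0}+(1-c_N)\widehat g',\qquad c_N=\frac{n_0+\sqrt{n_0(N-n_0)\rho}}{N},\qquad \rho=\frac{Nt}{V_N^2}-1.\tag{3.2}$$
Here $\widehat g'$ is computed from the PSUs drawn after the pilot. If $N=n_0$ or $V_N=0$, we put $\widetilde g=\widehat g_N$.

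### 3.2 Arbitrary procedures

A general procedure draws PSUs adaptively from any of the populations, may randomize, and uses any stopping and selection rules. Let $N_{[1]}$ be the number of PSUs it draws from the extreme population, whose variance parameter is $\xi_{[1]}^2$. For $\gamma\ge0$, put
$$n(\gamma)=\frac{\xi_{[1]}^2h^2}{\Delta^2}(1+\gamma\Delta^p)^2,\qquad \tau=\frac1h+\Delta^p .$$
A sequence of procedures has *size $\gamma$* on $\mathcal C$ if, for every $\eta>0$,
$$P\{N_{[1]}>(1+\eta\tau)\,n(\gamma)\}\to0\tag{3.3}$$
uniformly over configurations from $\mathcal C$ in the preference zone. This is an upper limit only, and it does not restrict sampling from the other populations.

## 4 Theoretical Results and Examples

### 4.1 Results for means

Define
$$\varphi(v)=e^{v-v^2/2}-1-v,\qquad b_p=\max_{y>0}\frac{\varphi(-y)}{y^{2+p}},\qquad \gamma^*=(B-1)\,b_p .$$
The maximum is positive and attained, since $\varphi(-y)\sim y^3/3$ at zero and $\varphi(-y)\sim y$ at infinity.

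**Theorem 1.** *Consider the class $\mathcal M$, with $0<p<1$, $B>1$, $l\ge1$ and $\kappa\in[0,\infty]$.*

*(i) The online algorithm has size $0$.*

*(ii) If $0\le\gamma<\gamma^*$, every sequence of procedures of size $\gamma$ satisfies*
$$\limsup\mathrm{PCS}(\mathcal M)\le\Phi\big(z_\delta-(\gamma^*-\gamma)\kappa\big).$$

*(iii) If $\gamma>\gamma^*$, run (3.1) with $t=\Delta^2/\{h(1+\gamma\Delta^p)\}^2$, with $n_0$ equal to $h^2/\Delta$ rounded up to $\mathcal N$, and with the plug-in estimator. This procedure has size $\gamma$, and $\liminf\mathrm{PCS}(\mathcal M)\ge1-\delta$ however fast $K$ grows.*

**Proof of Theorem 1 (i).** We prove the size claim in (iii) at the same time. In both cases $n(\gamma)=\xi^2/t$ for the extreme population, and $n_0t\to0$. Let $n$ be the largest element of $\mathcal N$ not exceeding $(1+\eta\tau)\xi^2/t$. Then $nt\ge\xi^2+\eta\tau-mt$.

By (2.2) and inequality (I3) of the Appendix, applied to $X_j^2-EX_j^2$ with exponent $1+p/2$,
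$$V_n^2+n^{-l}\le\xi^2+O_P(t^{p/(2+p)})$$
uniformly on $\mathcal M$. Since $t\le\Delta^2/h^2\le\tau^{2+2/p}$ and $\tau\to0$, we have $t^{p/(2+p)}=o(\tau)$. Hence $P(N>n)\to0$ uniformly. ∎

**Proof of Theorem 1 (ii).** Take one stratum and one observation per PSU. Let $y$ attain $b_p$. For $\beta\in(0,B-1)$, put
$$\varepsilon=\beta(\Delta/y)^{2+p},\qquad \varepsilon'=\varepsilon e^{-y-y^2/2}.$$
Define two laws by the following probabilities.

| | $-1$ | $+1$ | $y/\Delta$ |
|---|---|---|---|
| $F_0$ | $(1-\varepsilon')/2$ | $(1-\varepsilon')/2$ | $\varepsilon'$ |
| $F_1$ | $(1-\varepsilon)(1-v)/2$ | $(1-\varepsilon)(1+v)/2$ | $\varepsilon$ |

Choose $v$ so that the mean of $F_1$ exceeds that of $F_0$ by exactly $\Delta$, that is,
$$(1-\varepsilon)v=\Delta-(\varepsilon-\varepsilon')y/\Delta .$$

The variances of $F_0$ and $F_1$ are
$$\xi_0^2=1+\varepsilon'y^2/\Delta^2+o(\Delta^p),\qquad \xi_1^2=1+\varepsilon y^2/\Delta^2+o(\Delta^p),$$
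and both eventually exceed one. The central absolute moments of order $2+p$ are at most $1+\beta+o(1)$. These estimates are uniform for $\beta\in[(B-1)/2,B-1]$. We may therefore let $\beta\uparrow B-1$ so slowly that both laws remain in $\mathcal M$.

The log-likelihood ratio $\ell=\log(dF_0/dF_1)$ is bounded, and $\mathrm{Var}_{F_0}\ell\sim v^2\sim\Delta^2$. Its mean is
$$\begin{aligned}E_{F_0}\ell&=\varepsilon-\varepsilon'+v^2/2-\varepsilon'(y+y^2/2)+O(\Delta^4)\\&=\Delta^2/2+\varepsilon-\varepsilon'-\varepsilon y-\varepsilon'y^2/2+o(\Delta^{2+p}).\end{aligned}$$
Multiplication by $\xi_0^2$ cancels the term $\varepsilon'y^2/2$ and gives
$$\xi_0^2E_{F_0}\ell=\frac{\Delta^2}2-\varepsilon\varphi(-y)+o(\Delta^{2+p})=\frac{\Delta^2}2-\{\gamma^*+o(1)\}\Delta^{2+p}.$$
Every configuration with one law $F_0$ and $K-1$ laws $F_1$ lies in the preference zone. Lemma 7, with $\gamma_1=\gamma^*$, gives the bound. ∎

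**Proof of Theorem 1 (iii).** Here $t\sim\Delta^2/h^2$, $h^2=o(n_0)$ and $n_0t\to0$. Apply Lemma 4 with $\psi=\gamma$ to each inferior population. By the union bound and (2.1), with probability $1-o(1)$ all their estimates are at least
$$g_{[1]}+\sqrt t\,\{(h-u)(1+\gamma\Delta^p)-o(1)\}=g_{[1]}+\sqrt t\,\{z_\delta+o(1)\}.$$
By Lemma 6, the estimate of the extreme population is below this level with probability tending to $\Phi(z_\delta)=1-\delta$. Both statements are uniform on $\mathcal M$. ∎

**Theorem 2.** *Let $0<p<1$, $B>1$ and $1\le l<1/p$. For the online algorithm, with either the weighted or the plug-in estimator,*
$$\lim\mathrm{PCS}(\mathcal M)=\Phi(z_\delta-\gamma^*\kappa).$$

**Proof of Theorem 2.** Parts (i) and (ii) of Theorem 1 give the upper bound, which settles the case $\kappa=\infty$. Let $\kappa<\infty$. Then
$$h^l\Delta=(h\Delta^p)^l\Delta^{1-pl}\to0,\qquad h^2/n_0\le(h^l\Delta)^{2/(1+l)}\to0 .$$
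So Lemma 4 applies for each $\psi>\gamma^*$. With probability $1-o(1)$, every inferior estimate of either kind is at least
$$g_{[1]}+\sqrt t\,\{h-u-\psi u\Delta^p-o(1)\}=g_{[1]}+\sqrt t\,\{z_\delta-\psi\kappa+o(1)\}.$$
By Lemmas 4 and 6, the error of either estimate for the extreme population, divided by $\sqrt t$, is asymptotically standard normal. Hence $\liminf\mathrm{PCS}(\mathcal M)\ge\Phi(z_\delta-\psi\kappa)$. Let $\psi\downarrow\gamma^*$. ∎

### 4.2 Results for the Gini index

**Theorem 3.** *Let $0<p<1$, $B\ge8$, $0<\sigma<1/2$ and $1\le l<1/p$. There is a constant $C\in(0,\infty)$, depending only on the fixed parameters, such that the online algorithm with the plug-in estimator satisfies*
$$\Phi(z_\delta-C\kappa)\le\liminf\mathrm{PCS}(\mathcal G)\le\limsup\mathrm{PCS}(\mathcal G)\le\Phi(z_\delta-\kappa/8).$$
*The last inequality also holds for every sequence of procedures of size $0$ on $\mathcal G$.*

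**Proof of Theorem 3.** The first inequality is trivial for $\kappa=\infty$. For $\kappa<\infty$ it follows as in Theorem 2, with Lemma 5 in place of Lemma 4.

For the last inequality, take one stratum and one income per PSU. Let $F_0$ be uniform on $\{0,1\}$. Then $g(F_0)=1/2$, and $U_j$ is minus the income, so $\xi_0=1/2$. Put $\varepsilon=\Delta^{2+p}/2$ and $v=2\Delta-\Delta^{1+p}/2$. Let $F_1$ give the points $0$, $1$ and $1/\Delta$ the masses
$$(1-\varepsilon)(1+v)/2,\qquad(1-\varepsilon)(1-v)/2,\qquad\varepsilon .$$
With $\pi=1-F_1(\{0\})$ and $d=\varepsilon(1/\Delta-1)$,
$$g(F_1)=1-\frac{\pi^2+\varepsilon d}{\pi+d}=1-\pi+d\,\frac{\pi-\varepsilon}{\pi+d}=\frac12+\Delta+\Big\{\frac14+o(1)\Big\}\Delta^{1+p}.$$
Thus the gap is eventually at least $\Delta$.

The moment ratio $\mu^{-2-p}\int y^{2+p}dF$ equals $2^{1+p}$ for $F_0$ and tends to $2^{2+p}<8$ for $F_1$. Under $F_1$, the values of $U_j$ at the three points are $0$, $-1+o(1)$ and $O(1/\Delta)$, so $\xi_1\to1/2$. Both laws eventually belong to $\mathcal G$.

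Under $F_0$, the log-likelihood ratio $\ell$ takes the values $-\log(1-\varepsilon)-\log(1\pm v)$. Hence $\xi_0^2\mathrm{Var}_{F_0}\ell\sim\Delta^2$ and
$$\xi_0^2E_{F_0}\ell=\tfrac14(\varepsilon+v^2/2)+O(\Delta^4)=\Delta^2/2-\{1/8+o(1)\}\Delta^{2+p}.$$
Lemma 7 applies with $\gamma_1=1/8$ and $\gamma=0$. It covers the online algorithm, because under $F_0$ we have $V_n^2\le n/\{4(n-1)\}$ and hence $N\le\xi_0^2/t+O(1)$. ∎

Passing to subsequences in Theorems 2 and 3 gives the following.

**Corollary 1.** *In the setting of Theorem 2 or of Theorem 3, the worst-case probability of correct selection has lower limit at least $1-\delta$ if and only if $\log K=o(\Delta^{-2p})$.*

### 4.3 Examples with polynomially many populations

In the next theorem $\kappa=0$, so $K$ is far below the threshold.

**Theorem 4.** *Take one stratum, one observation per PSU, $m=1$, $l\ge1$ and $K=\lceil\Delta^{-\zeta}\rceil$.*

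*(i) Let $\zeta>p$. There is a fixed symmetric law in $\mathcal M$ with the following property. Suppose the extreme population has this law and the others have its shift by $\Delta$. Then selection by the smallest sample mean has $P(\mathrm{CS})\to0$, both with the known-variance size $\lceil\xi^2/t\rceil$ and with the two-stage size $\max\{n_0,\lceil V_{n_0}^2/t\rceil\}$.*

*(ii) Let $K-1$ populations have a fixed Pareto law of index $\alpha>2+p$. Let the remaining one have a fixed Pareto law with a different index, also above $2+p$, and let $\zeta>4\alpha$.*

- *If the remaining population has the smallest Gini index, the online algorithm with the weighted estimator selects it with probability tending to zero.*
- *If it has the largest Gini index, the rule that stops by (3.1) and chooses the largest plug-in estimate selects it with probability tending to zero.*

**Proof of Theorem 4 (i).** Choose $\alpha\in(2+p,2+\zeta)$. Let $X$ be symmetric with $|X|\ge1$ and $P(|X|>y)=c_0y^{-\alpha}$ for $y\ge1$. Its law is in $\mathcal M$ when $c_0>0$ is small.

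Consider an inferior population. With probability at least $1/3$ eventually, its centred pilot sum is nonpositive and $1/2\le V_{n_0}^2\le2\xi^2$. Given such a pilot, either rule has a fixed size $n$, with $n\asymp n-n_0\asymp h^2/\Delta^2$. By (I4), the centred sum of the remaining observations is at most $-2n\Delta$ with probability at least
$$c\,n(n\Delta)^{-\alpha}\ge c'\Delta^{\alpha-2}h^{2-2\alpha}.$$
Since $h^2\sim2\zeta\log(1/\Delta)$, the product of this bound and $K$ tends to infinity. By independence, some inferior sample mean is at most $-\Delta$ with probability tending to one. The sample mean of the extreme population is $O_P(\sqrt t)=o_P(\Delta)$. ∎

**Proof of Theorem 4 (ii).** Each of the two Pareto laws lies in $\mathcal G$ for suitable $B$ and $\sigma$, so Lemma 6 applies. Consider one of the $K-1$ populations and put $n=\lfloor\xi^2/(2t)\rfloor$. With probability tending to one, its first $n-1$ incomes $y_j$ satisfy
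$$N>n-1,\qquad \widehat g_{n_0}\le(1+g)/2,\qquad \sum_{j<n}y_j^2\le Cn .$$
Independently, $y_n\ge n^2$ with probability at least $cn^{-2\alpha}$. Since $Kn^{-2\alpha}\to\infty$, all these events occur in some population with probability tending to one.

In that population $\widehat\mu_n\ge y_n/n\ge n$, and
$$\int\widehat R_n^2=n^{-2}\sum_{j,k}\min(y_j,y_k)\le C+y_n/n^2\le C'y_n/n^2 .$$
Therefore $1-\widehat g_n\le C/n$, and likewise $1-\widehat g'\le C/n$ for the incomes after the pilot. Moreover,
$$\widehat U_j=\widehat\mu_n^{-1}\int_0^{y_j}(1-\widehat g_n-2\widehat R_n).$$
This gives $|\widehat U_j|\le2y_j/n$ for $j<n$, and $\widehat U_n=(1-\widehat g_n)y_n/\widehat\mu_n-2=O(1)$. By (2.2), $V_n^2\le C/n$, so $N=n$.

Almost surely $V_n>0$, because the integrand takes different values between successive order statistics. Hence $\rho\ge cn$ and $c_N\ge c\sqrt{n_0}$. It follows that
$$\widehat g_N\to1,\qquad \widetilde g=\widehat g'+c_N(\widehat g_{n_0}-\widehat g')\to-\infty .$$

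For the remaining population, Lemma 6 shows that $\widehat g_N\to g<1$ and $\rho\to0$ in probability. Thus $c_N\to0$, and $\widetilde g\in[0,1]$ with probability tending to one. That population loses both comparisons. ∎

**Remark 1.** Theorem 2 cannot be extended to $l>1/p$. For such $l$, choose $K$ with $h\Delta^p\to0$ and $h^l\Delta\to\infty$, so that $n_0=o(\log K)$. Let the extreme population be uniform on $\{-1,1\}$ and shift the others by $\Delta$. Since $K2^{-n_0}\to\infty$, with probability tending to one some inferior pilot consists entirely of the value $\Delta-1$. That population stops at $n_0$ and beats the extreme one, although $\kappa=0$.

## 5 Concluding Remarks

For means in $\mathcal M$ and $1\le l<1/p$, the guarantee of SCH extends to $\log K=o(\Delta^{-2p})$ and no further. The loss at the threshold cannot be removed by a better estimator or selection rule. It requires more data from the extreme population, with critical inflation factor $(1+\gamma^*\Delta^p)^2$.

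For the Gini index, Theorems 3 and 4 favour the plug-in estimator when $K$ is large. They also show that the smallest and the largest index, which are interchangeable in the theory for fixed $K$, behave very differently as $K$ grows.

Our lower bound concerns the sample from the extreme population. Elimination methods can use a smaller total sample by discarding other populations early (Even-Dar, Mannor and Mansour, 2006). We have not determined the exact constant for the Gini index. We have also not treated general GMM measures or the bandit algorithm of SCH.

## 6 Appendix

### 6.1 Conventions and standard inequalities

Positive constants $c$ and $C$ may change from line to line and depend only on fixed parameters. All $o(1)$ terms are uniform over the class under discussion. Write
$$S_n=\sum_{j\le n}X_j,\qquad Q_n=\sum_{j\le n}X_j^2,\qquad \bar V_n=|X|_n .$$
For means, $V_n=\bar V_n$ and $\widehat g_n-g=S_n/n$. By (2.1), $e^{-h^2}=o(1/K)$. We use four known inequalities.

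- **(I1)** (Ville) A nonnegative supermartingale starting at one ever reaches $y$ with probability at most $1/y$.
- **(I2)** (Pinelis, 1994) For fixed vectors $z_j$ in a Hilbert space with $\sum\|z_j\|^2\le b$ and independent fair signs $\epsilon_j$, we have $P\{\max_n\|\sum_{j\le n}\epsilon_jz_j\|\ge x\sqrt{2b}\}\le2e^{-x^2}$.
- **(I3)** (von Bahr and Esseen, 1965) For independent centred variables and $1\le q\le2$, we have $E|\sum Z_j|^q\le2\sum E|Z_j|^q$.
- **(I4)** (Feller, 1971, Section V.5) For independent symmetric variables and $y>0$, we have $P\{\sum Z_j\le-y\}\ge\frac14P\{\max|Z_j|\ge y\}$.

We also need some elementary facts about $\mathcal G$. By scale invariance take $\mu=1$, and put
$$r=1-g=\int R^2,\qquad T_j=\int R_j,\qquad D_n=\|\widehat R_n-R\|_{L^2}.$$
The moment bound gives a constant $M$ with $\int_0^MR\ge1/2$, so $r\ge1/(4M)$. Jensen's inequality gives $ET_j^{2+p}\le C$. Since $0\le R_j\le m$, we have $rT_j-2m\le U_j\le rT_j$. Hence
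$$X_j\ge-C,\qquad E|X_j|^{2+p}\le C,\qquad \|R_j\|_{L^2}^2\le mT_j\le C(1+|X_j|).\tag{A.1}$$
Expanding $\int\widehat R_n^2$ about $R$ gives
$$\widehat\mu_n(\widehat g_n-g)=S_n/n-D_n^2.\tag{A.2}$$
Finally, when $\widehat\mu_n>0$,
$$\widehat\mu_n\widehat U_j-U_j=(g-\widehat g_n)T_j-2\int(\widehat R_n-R)R_j .$$
Therefore (A.1), (2.2) and the triangle inequality for $|\cdot|_n$ give
$$|\widehat\mu_nV_n-\bar V_n|\le C(|\widehat g_n-g|+D_n)(1+Q_n/n)^{1/2}.\tag{A.3}$$

### 6.2 Proof of Lemmas

**Lemma 1.** *Let $Z_j$ be independent centred elements of a separable Hilbert space with $E\|Z_j\|^2\le A$. Let $x\ge1$ and $n_1\ge1$. With probability at least $1-Ce^{-x^2}$, for all $n\ge n_1$,*
$$\Big\|\frac1n\sum_{j\le n}Z_j\Big\|^2\le\frac{Cx^2}{n_1}\Big(1+\frac1n\sum_{j\le n}\|Z_j\|^2\Big),$$
*where $C$ depends only on $A$.*

*Proof.* We use symmetrization, first for $n_1\le n\le2n_1$. Let $(Z_j')$ be an independent copy of $(Z_j)$, and put
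$$H_n=n+\sum_{j\le n}\|Z_j\|^2,\qquad \Lambda_n=n+\sum_{j\le n}\|Z_j-Z_j'\|^2 .$$
By Markov's inequality, outside probability $e^{-x^2}$ all these $\Lambda_n$ lie in $[n_1,Cn_1e^{x^2}]$. This range is covered by $O(x^2)$ intervals $(2^{k-1}n_1,2^kn_1]$.

Attach independent signs to the differences $Z_j-Z_j'$. This changes neither their joint law nor $\Lambda_n$. For each $k$, apply (I2) conditionally to the indices with $\Lambda_n\le2^kn_1$. Outside probability $Cx^2e^{-x^2}$, we obtain
$$\Big\|\sum_{j\le n}(Z_j-Z_j')\Big\|\le2x\sqrt{\Lambda_n}\qquad(n_1\le n\le2n_1).\tag{A.4}$$

Suppose that $\|\sum_{j\le n}Z_j\|>C_1x\sqrt{H_n}$ for some $n$ in this range, and take the first such $n$. Given $(Z_j)$, with probability at least $1/2$ both $\|\sum_{j\le n}Z_j'\|^2$ and $\sum_{j\le n}\|Z_j'\|^2$ are at most $4An$. In that case $\Lambda_n\le(2+8A)H_n$, and (A.4) fails if $C_1$ is large enough. So the supposed event has probability at most $Cx^2e^{-x^2}$.

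Apply this on $[2^in_1,2^{i+1}n_1]$ with $x^2$ replaced by $2^{i+1}x^2$, and sum over $i\ge0$. ∎

**Lemma 2.** *Consider $\mathcal M$ or $\mathcal G$, and fix a small $\eta>0$. Let $x\ge1$ and let $\omega=x/\sqrt{n_1}$ be sufficiently small. With probability at least $1-Ce^{-x^2}$, for all $n\ge n_1$ in $\mathcal N$,*
$$\bar V_n^2\ge\xi^2-\eta,\qquad Q_n/n\ge c,\qquad \bar V_n^2\ge(1-C\omega^2)\,Q_n/n .$$

*Proof.* By the moment bound, there is a constant $M$ such that clipping $X_j$ to $[-M,M]$ lowers each stratum variance by at most $\eta/2$. Clipping is a contraction, so it does not increase any sample variance.

Apply Hoeffding's inequality to the first two clipped sample moments in each stratum. The first claim then fails at a given $n$ with probability at most $Ce^{-cn}$. The sum over $n\ge n_1$ is at most $Ce^{-x^2}$ when $\omega$ is small. The second claim follows from the first and (2.2).

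Lemma 1, applied to $X_j\mathbf 1\{j\in s\}$ for each of the at most $m$ strata, gives
$$\sum_sa_s\bar X_s^2\le C\omega^2(1+Q_n/n)\le C'\omega^2Q_n/n .$$
The third claim now follows from (2.2). ∎

**Lemma 3.** *For $\mathcal M$, let $\psi>\gamma^*$. For $\mathcal G$, let $\psi$ be a sufficiently large constant. Suppose $t\sim\Delta^2/h^2$ and fix $c_1>0$. With probability $1-o(1/K)$,*
$$-S_n/\sqrt q\le u+o(1)+\psi\,n\,u^{1+p}q^{-1-p/2}$$
*simultaneously for all $n\in\mathcal N$ and all $q\ge Q_n$ with $c_1/t\le q\le e^{3h^2}/t$.*

*Proof.* We first show that, for all small $\lambda>0$,
$$\bar E\varphi(-\lambda X)\le\psi\lambda^{2+p}.\tag{A.5}$$
For $v\ge0$ we have $\log(1+v)\ge v-v^2/2$, so $\varphi(v)\le0$. Thus $\varphi(v)\le b_p|v|^{2+p}$ for every $v$. With (A.1), this proves (A.5) for $\mathcal G$.

For $\mathcal M$, put $M=\lambda^{-1/2}$. Since $\varphi(v)\le C|v|^3$ for $|v|\le1$, the event $\{|X|\le M\}$ contributes at most $CB\lambda^3M^{1-p}=o(\lambda^{2+p})$. By Jensen's inequality and $\xi\ge1$,
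$$\bar E|X|^{2+p}\mathbf 1\{|X|>M\}\le B-(1-BM^{-p})^{1+p/2}=B-1+o(1).$$
This proves (A.5) for $\mathcal M$.

Now $Ee^{-\lambda X_j-\lambda^2X_j^2/2}=1+E\varphi(-\lambda X_j)$. By (A.5),
$$\exp\{-\lambda S_n-\lambda^2Q_n/2-n\psi\lambda^{2+p}\}$$
is a supermartingale along complete rounds.

Cover the range of $u/\sqrt q$ by a geometric grid of ratio $1+1/h$. The grid has $O(h^3)$ points, all of them $O(\Delta)$. By (I1), outside probability $O(1/(hK))$, every grid point $\lambda$ and every $n\in\mathcal N$ satisfy
$$-S_n\le\frac{u^2/2+4\log h}{\lambda}+\frac{\lambda Q_n}2+n\psi\lambda^{1+p}.$$
Given $q$, choose a grid point $\lambda=\vartheta u/\sqrt q$ with $1-1/h\le\vartheta\le1$. The first two terms sum to at most
$$\sqrt q\,\Big\{\frac u2\Big(\vartheta+\frac1\vartheta\Big)+\frac{4\log h}{\vartheta u}\Big\}=\sqrt q\,\{u+o(1)\},$$
because $\vartheta+1/\vartheta=2+O(h^{-2})$. The third term is at most $n\psi(u/\sqrt q)^{1+p}$. ∎

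**Lemma 4.** *Consider $\mathcal M$ and the rule (3.1), with $l\ge1$, $t\sim\Delta^2/h^2$, $h^2=o(n_0)$ and $n_0t\to0$. For every $\psi>\gamma^*$, with probability $1-o(1/K)$,*
$$\frac{g-\widehat g_N}{\sqrt t}\le u(1+\psi\Delta^p)+o(1),\qquad \frac{|\widetilde g-\widehat g_N|}{\sqrt t}\le\frac{Ch}{\sqrt{n_0}}=o(1).$$

*Proof.* Choose $\psi_1>\gamma^*$ and a small $\eta\in(0,1/2)$ with $\psi_1(1-\eta)^{-1-p}<\psi$. Each step below discards an event of probability $o(1/K)$.

Lemma 2 with $x=h$ and $n_1=n_0$ gives $Nt\ge V_N^2\ge1-\eta$. A second application, with $x=h$ and $n_1=1/(2t)$, gives
$$Q_N\le(1+C\Delta^2)NV_N^2\le q:=(1+C\Delta^2)\,tN^2 .$$
Since $EV_n^2=\xi^2\le C$, Markov's inequality gives $P(N>n)\le C/(nt)$ for $n\ge n_0$ in $\mathcal N$. We may therefore assume $N\le e^{h^2}/t$, and then $q$ lies in the range of Lemma 3. That lemma, with $\psi_1$, yields
$$\frac{-S_N}{N\sqrt t}\le(1+C\Delta^2)\big\{u+o(1)+\psi_1u\,(u\sqrt t)^p(Nt)^{-1-p}\big\}.$$
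As $u\sqrt t\sim\Delta$ and $\Delta^2=o(\Delta^p)$, the first claim follows.

For the second claim, note that $N/n_0\to\infty$, so the rule was checked and did not stop at $N-m$. Centred sums of squares increase with the sample, so $V_{N-m}^2\le(1+C/N)V_N^2$. Using $l\ge1$ and $V_N^2\ge1/2$, we get
$$(N-m)t<V_{N-m}^2+(N-m)^{-l}\le(1+C/N)V_N^2 .$$
Thus $0\le\rho\le C/N$. By linearity, (3.2) gives
$$\widetilde g-\widehat g_N=\sqrt{\frac{n_0\rho}{N-n_0}}\Big(\frac{S_{n_0}}{n_0}-\frac{S_N}N\Big).$$
The square root is at most $C\sqrt{n_0}/N$. We also have $N+Q_N\le CtN^2$. Lemma 1 with $x=h$ and $n_1=n_0$ therefore bounds both averages in absolute value by $Ch\sqrt t\,N/n_0$. Multiplying the two bounds proves the claim. ∎

**Lemma 5.** *Consider $\mathcal G$ and the rule (3.1), under the conditions on $l$, $t$ and $n_0$ in Lemma 4. With probability $1-o(1/K)$,*
$$(g-\widehat g_N)/\sqrt t\le u(1+C\Delta^p)+o(1).$$

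*Proof.* Let $n_1$ be such that $\omega=h/\sqrt{n_1}\to0$. Outside probability $Ce^{-h^2}$, the conclusions of Lemma 2 hold for all $n\ge n_1$ in $\mathcal N$, and so do
$$D_n^2\le C\omega^2(1+\widehat\mu_n),\qquad S_n/n\ge-C\omega,\qquad \widehat\mu_n\ge1-C\omega .\tag{A.6}$$
The first of these is Lemma 1 for $R_j-ER_j$, combined with (A.1). For the other two, let $Z_j$ be $X_j$ or $T_j-ET_j$. These variables are centred, bounded below and of bounded variance, so $Ee^{-\omega Z_j}\le e^{C\omega^2}$. By (I1), outside probability $e^{-h^2}$,
$$-\omega\sum_{j\le n}Z_j\le C\omega^2n+h^2\le(C+1)\omega^2n\qquad(n\ge n_1).$$

On this event, suppose that $n\ge n_1$ and $\widehat g_n\le g$. Then
$$r\widehat\mu_n\le\int\widehat R_n^2\le2r+2D_n^2 .$$
By (A.6) and $r\ge c$, this forces $\widehat\mu_n\le C$. From (A.6), (A.2), (A.3) and Lemma 2, we obtain in turn
$$D_n\le C\omega,\qquad g-\widehat g_n\le C\omega,\qquad \widehat\mu_nV_n\ge(1-C\omega)\sqrt{Q_n/n}\ge c.\tag{A.7}$$

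We may assume $\widehat g_N\le g$, since otherwise there is nothing to prove. We use (A.7) for three values of $n_1$.

First, $n_1=n_0$ gives $Nt\ge V_N^2\ge c_2$ for a constant $c_2>0$.

Second, take $n_1=A/t$ with $A$ a large constant. If $N\ge A/t$, then $g-\widehat g_N\le\Delta/2\le u\sqrt t$, and the claim holds.

Third, if $N<A/t$, take $n_1=c_2/t$, so that $\omega\le C\Delta$. Then
$$D_N^2\le C\Delta^2,\qquad \sqrt{Q_N}\le(1+C\Delta)\,\widehat\mu_NN\sqrt t,\qquad Q_N\asymp N\asymp1/t .$$
Apply Lemma 3 with $q=Q_N$ and substitute in (A.2):
$$\frac{g-\widehat g_N}{\sqrt t}\le(1+C\Delta)\{u+o(1)+Cu\Delta^p\}+\frac{C\Delta^2}{\sqrt t}.$$
Since $\Delta^2/\sqrt t\sim u\Delta\le u\Delta^p$, the claim follows. ∎

**Lemma 6.** *Consider $\mathcal M$ or $\mathcal G$ and the rule (3.1), with $n_0\to\infty$ and $n_0t\to0$. Uniformly over the class,*
$$\sup_{n\ge n_0}\big(|\widehat g_n-g|+|V_n-\xi|\big)\xrightarrow{P}0,\qquad \frac{Nt}{\xi^2}\xrightarrow{P}1,\qquad \frac{\widehat g_N-g}{\sqrt t}\xrightarrow{d}N(0,1).$$

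*Proof.* Let $Z_j$ be independent and centred with bounded moments of order $1+p/2$. By (I3) and Doob's inequality on dyadic blocks,
$$P\Big\{\sup_{n\ge n_0}\Big|\frac1n\sum_{j\le n}Z_j\Big|>\eta\Big\}\le C\eta^{-1-p/2}n_0^{-p/2}.$$
Apply this to $X_j^2-EX_j^2$, to $X_j\mathbf 1\{j\in s\}$ and, for $\mathcal G$, to $T_j-ET_j$. With (2.2), it shows that $S_n/n$, $Q_n/n-\xi^2$, $\bar V_n-\xi$ and $\widehat\mu_n-1$ tend to zero in probability, uniformly in $n\ge n_0$. This is the first claim for $\mathcal M$.

For $\mathcal G$, Lemma 1 with $n_1=n_0$ and $x=n_0^{1/4}$ gives $\sup_{n\ge n_0}D_n\to0$ in probability. The first claim then follows from (A.2) and (A.3). In both classes, the second claim follows from the first and (3.1).

For the third claim we use the argument of Anscombe (1952). Let $n_2$ be $\xi^2/t$ rounded to $\mathcal N$. By Lyapunov's theorem, $S_{n_2}/(\xi\sqrt{n_2})$ is asymptotically standard normal. Kolmogorov's inequality and $N/n_2\to1$ give $S_N-S_{n_2}=o_P(\sqrt{n_2})$. Hence $S_N/(N\sqrt t)$ is asymptotically standard normal, which settles $\mathcal M$.

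For $\mathcal G$, Lemma 1 with $n_1=n_2/2$ and $x=t^{-1/8}$ gives $D_N^2=O_P(t^{3/4})=o_P(\sqrt t)$. Now apply (A.2). ∎

**Lemma 7.** *Let $F_0\ll F_1$ be laws of a single observation, and let $\ell=\log(dF_0/dF_1)$ be uniformly bounded under $F_0$. Suppose the variance parameter $\xi_0^2$ of $F_0$ has a finite positive limit, and*
$$\xi_0^2E_{F_0}\ell=\Delta^2/2-\{\gamma_1+o(1)\}\Delta^{2+p},\qquad \xi_0^2\,\mathrm{Var}_{F_0}\ell\sim\Delta^2 .$$
*Under $P_i$, let population $i$ be extreme with law $F_0$, and let the others have law $F_1$. If a sequence of procedures satisfies (3.3) uniformly over $P_1,\dots,P_K$ for some $\gamma\in[0,\gamma_1)$, then*
$$\limsup\ \min_iP_i(\text{select }i)\le\Phi\big(z_\delta-(\gamma_1-\gamma)\kappa\big).$$

*Proof.* Let $N_i$ be the number of observations drawn from population $i$. Letting $\eta\to0$ slowly in (3.3), we find integers $n^*=n(\gamma)\{1+o(\tau)\}$ with $\max_iP_i(N_i>n^*)\to0$.

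Under $P_0$, let all populations have law $F_1$. Whether or not the procedure terminates under $P_0$, some $i$ has $P_0(\text{select }i)\le1/K$. Fix this $i$. Regard its observations as generated in advance, and let $L_n$ be the sum of $\ell$ over the first $n$ of them.

The sampling rule is the same under both measures. On termination, the likelihood ratio of $P_i$ to $P_0$ is therefore $e^{L_{N_i}}$, and
$$P_i\{\text{select }i,\ L_{N_i}\le\log K-\sqrt h\}\le e^{-\sqrt h}.$$
Since $E_{F_0}e^{-\ell}\le1$, inequality (I1) applied to the reversed walk gives
$$P_i\Big\{\max_{0\le n\le n^*}L_n\ge L_{n^*}+\sqrt h\Big\}\le e^{-\sqrt h}.$$
Combining these bounds,
$$P_i(\text{select }i)\le P_i\{L_{n^*}>\log K-2\sqrt h\}+o(1).$$

The summands of $L_{n^*}$ are bounded and its variance is $h^2\{1+o(1)\}\to\infty$, so it is asymptotically normal. Its mean is
$$h^2/2-\{\gamma_1-\gamma+o(1)\}h^2\Delta^p+o(h).$$
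By (2.1), $\log K=h^2/2-hz_\delta+o(h)$. Since $h\Delta^p\to\kappa$, the last probability tends to $\Phi(z_\delta-(\gamma_1-\gamma)\kappa)$. ∎
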